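# Universality of estimators for high-dimensional linear models with limited independence between blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universality theorems for block dependent covariates cut the $n\times p$ design matrix into cells and use the mutual independence of all of them. We ask how many cells must be independent at a time. Let $p\asymp n$, let the loss be Lipschitz, and let the cells have size $d=o(n^{1/4})$ and three moments. We prove that $k$-wise independence guarantees the Gaussian value of the minimized empirical risk, over every subset of the cube, if and only if $k/n\to\infty$. The observations need not be independent, and the threshold does not depend on $d$. The error caused by limited independence has order $\sqrt{n/k}$, up to constants for discrete parameter sets and up to a logarithm in general. If the problem is both convex and separable, $k\ge\log n$ is enough. Neither property alone lowers the threshold, even when any $k$ cells are exactly Gaussian.

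## 1. Introduction

Let $Y_i=X_i^\top\theta_0+\xi_i$, $i=1,\dots,n$, be a linear model with design matrix $\mathbf X=(X_1,\dots,X_n)^\top\in\mathbb R^{n\times p}$. In terms of the error $w=\theta-\theta_0$, a regularized estimator solves
$$\Phi(\mathbf X)=\inf_{w\in\mathcal S}H(w,\mathbf X),\qquad H(w,\mathbf X)=\frac1n\sum_{i=1}^n\ell_i(X_i^\top w)+R(w).\tag{1}$$
This paper determines how much independence within $\mathbf X$ makes (1) behave as it does for a Gaussian design.

For Gaussian designs with $p\asymp n$, exact asymptotics are available for many such problems [23]. Universality theorems carry them over to designs with independent entries [10, 15] and to many designs with independent rows [11, 19]; see [25] for the limits of this principle. Lahiry and Sur [16] allowed dependence inside blocks of $d$ coordinates. Tsuda and Imaizumi [24] reached $d=o(n^{1/4})$, up to logarithms, for general losses and arbitrary subsets $\mathcal S$ of a cube. Arbitrary subsets matter because comparing minima over them is how one locates the estimator.

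Read literally, the definition of block dependence in [16, 24] asks only that *two* coordinates from different blocks be independent. The Lindeberg argument of [24] uses mutual independence of all blocks of all observations, and the pairwise condition is not enough (Example 1). Between these two readings lies the scale of $k$-wise independence, where $k$ runs from $2$ to about $n^2/d$.

We locate universality on this scale. The condition $k/n\to\infty$ is sufficient (Theorem 1) and necessary (Theorem 2). It remains necessary for convex problems, and also for separable problems. For problems that are both, logarithmic independence suffices (Theorem 3).

Cells cannot be swapped one at a time, since each may be a function of the others. We instead smooth events such as "$w$ is the minimizer" by resampling a few cells, and then keep only interactions of low order. This gives a partition of unity whose second moments are determined by $k$-wise marginals.

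Among results for dependent observations, Mallory, Huang and Austern [17] treat logistic regression under local dependence or mixing, and Mesforush and Parhi [18] treat the sparse lasso under linear dependence. Dudeja, Sen and Lu [8] treat least squares with convex separable penalties, for designs that are deterministic up to independent column signs. Their work is the closest to Theorem 3. Our hypothesis imposes no locality, linear structure or sign invariance, and Theorem 1 needs no convexity.

Combining an $L^2$ approximation with a union bound goes back to Bazzi [3] and Razborov [22]. For formulas with $e^{\Theta(n)}$ terms, their bound asks for $k$ of order $n^2$, the number of entries of $\mathbf X$. The bounds of [14] for functions of several linear forms are also too large at this size. Other borrowed tools are credited in Section 4.

### 1.1. Notation

The constants $c,C>0$ depend only on $\tau$ and $M$ below, unless stated otherwise. We write $\|\cdot\|_q$ for norms of vectors and $\|\cdot\|_{L^q}$ for norms of random variables. For a matrix $x$, $\|x\|_{\rm op}$ is the operator norm, and $\|x\|_{\infty\to1}$ is the maximum of $u^\top xw$ over sign vectors $u,w$.

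## 2. Setup with limited independence

### 2.1. Basic assumptions

The noise is independent of the design and we condition on it, so the losses $\ell_i$ are deterministic. Fix a partition of $[p]$ into blocks $B$ of size at most $d$. For $\nu=(i,B)$, call $X_\nu=(X_{ij})_{j\in B}$ a *cell* of $\mathbf X$.

**Assumption 1** (Dimension). For some $\tau\in(0,1)$, $\tau\le p/n\le1/\tau$.

**Assumption 2** (Loss function). Each $\ell_i$ is $1$-Lipschitz, $\mathcal S\subset[-1,1]^p$ is nonempty, and $R:\mathcal S\to\mathbb R$ is bounded below.

**Assumption 3** (Covariates). The cell $X_{(i,B)}$ is centered with covariance $\Sigma_B/n$. For some $M\ge1$, $\lambda_{\max}(\Sigma_B)\le M$ and $\|\sqrt nX_{ij}\|_{L^3}\le M$ for all $B,i,j$.

After rescaling, Assumption 2 covers the absolute and Huber losses, with any noise, on any fixed cube.

### 2.2. Dependence structure

**Definition 1.** The design is *$(d,k)$-block independent* if every family of at most $k$ distinct cells is mutually independent.

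**Example 1** (Pairwise independence). Let $p=n$ be a power of two. Draw the $\sqrt nX_i$ independently and uniformly from the rows of the Sylvester–Hadamard matrix and their negatives. The entries are then pairwise independent. For $\mathcal S=\{\mathbf 1\}$, $\ell_i=|\cdot|$ and $R=0$, we get $\mathbb E\Phi(\mathbf X)=n^{-1/2}$. The Gaussian value is $\sqrt{2/\pi}$.

## 3. Main results

### 3.1. Gaussian analogy

Let $\mathbf G$ have independent cells with laws $N(0,\Sigma_B/n)$. Put
$$\mathcal E=\mathbb E\,|\Phi(\mathbf X)-\mathbb E\Phi(\mathbf G)|,\qquad\sigma_n=d^2/\sqrt n .$$
The quantity $\sigma_n$ is the Lindeberg error of [24] for Lipschitz losses.

### 3.2. Universality of empirical risk

**Theorem 1.** *Let Assumptions 1–3 hold and let $\mathbf X$ be $(d,k)$-block independent. If $\eta:=\sqrt{n/k}+\sigma_n^{1/3}\le c$, then*
$$\mathcal E\le C\eta\log(1/\eta).$$
*If moreover $\mathcal S\subset\{-1,0,1\}^p$, then $\mathcal E\le C\eta$.*

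**Theorem 2.** *Let Assumption 1 hold, fix any partition into blocks of size at most $d$, and let $n$ be large. In each case below there are a $(d,k)$-block independent design with $N(0,I/n)$ cells and a problem satisfying Assumption 2 with the stated properties.*

*(a) (Separable problem.) If $n\le k\le cn^2/d$, one can take $R=0$ and a product set $\mathcal S\subset\{\pm1\}^p$, with*
$$\mathbb E\Phi(\mathbf G)-\mathbb E\Phi(\mathbf X)\ge c\sqrt{n/k}.$$

*(b) (Convex problem.) If $k\le Kn$ for a fixed $K\ge1$ and $d=o(n)$, one can take $\ell_i(t)=-t$ and convex $\mathcal S$ and $R$, with*
$$\mathbb E\Phi(\mathbf G)-\mathbb E\Phi(\mathbf X)\ge c(K,\tau)>0.$$

Thus, for $d=o(n^{1/4})$, universality is guaranteed exactly when $k/n\to\infty$. Although $k$ cells may contain $kd$ entries, the threshold is on $k$ itself. For subsets of $\{-1,0,1\}^p$ and $Cn\le k\le n\sigma_n^{-2/3}$, the worst-case error has the exact order $\sqrt{n/k}$.

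**Theorem 3.** *Let Assumptions 1–3 hold and let $\mathbf X$ be $(d,k)$-block independent. Suppose that the $\ell_i$ are convex, $\mathcal S=[-1,1]^p$, and $R(w)=n^{-1}\sum_jr_j(w_j)$ with convex $M$-Lipschitz functions $r_j$ on $[-1,1]$. If $d=o(n^{1/4})$ and $\liminf k/\log n>0$, then $\mathcal E\to0$.*

### 3.3. Universality of estimator

Let $\hat w_{\mathbf X}$ be a minimizer in (1), and write $\Phi_{\mathcal T}$ for the infimum over $\mathcal T$.

**Corollary 4.** *In the setting of Theorem 1, let a nonempty measurable set $\mathcal T\subset\mathcal S$ satisfy $\mathbb E\Phi_{\mathcal T}(\mathbf G)-\mathbb E\Phi_{\mathcal S}(\mathbf G)\ge\rho_0>0$. Then*
$$\mathbb P(\hat w_{\mathbf X}\in\mathcal T)\le C\rho_0^{-1}\eta\log(1/\eta).$$

Indeed, on this event $\Phi_{\mathcal T}(\mathbf X)=\Phi_{\mathcal S}(\mathbf X)$. Their distances from the two Gaussian means therefore sum to at least $\rho_0$, and Markov's inequality applies.

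## 4. Outline of proof with a low-degree partition of unity

### 4.1. Overview

Let $\mathbf W$ have independent cells with the same laws as those of $\mathbf X$. The comparison of $\mathbf W$ with $\mathbf G$ is the Lindeberg argument of [10, 15, 24]. The new step compares $\mathbf X$ with $\mathbf W$.

In Sections 4.1–4.3, Assumption 1 holds, and the cells of $\mathbf X$ are $k$-wise independent, bounded and centered, with covariances at most $MI/n$. Functions are defined on the product of the supports of the cells, and their $L^q$ norms are taken under $\mathbf W$.

Let $\mathcal P_D$ consist of the finite sums of bounded measurable functions of at most $D$ cells each. Then $\mathcal P_D\mathcal P_{D'}\subset\mathcal P_{D+D'}$ and
$$\mathbb Ef(\mathbf X)=\mathbb Ef(\mathbf W)\qquad\text{for }f\in\mathcal P_k.\tag{2}$$

Let $\mathbb E_\nu$ integrate out cell $\nu$ and put $L_\nu=\mathrm{Id}-\mathbb E_\nu$. Write $\mathbb E_J,L_J$ for the products over a set $J$ of cells. The Hoeffding components $f_J=L_J\mathbb E_{J^c}f$ are orthogonal and sum to $f$. Define
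$$f^{=l}=\sum_{|J|=l}f_J,\qquad f^{\le D}=\sum_{l\le D}f^{=l},\qquad T_zf=\prod_\nu(\mathbb E_\nu+zL_\nu)f=\sum_lz^lf^{=l}.$$
Obtain $\mathbf W'$ from $\mathbf W$ by resampling each cell independently with probability $\epsilon$. Then $T=T_{1-\epsilon}$ satisfies $Tf(\mathbf W)=\mathbb E[f(\mathbf W')\mid\mathbf W]$.

For a set $A$ of matrices, put
$$Z_A=(T1_A)^{\le D}.$$
This function is additive in $A$. In particular $Z_A+Z_{A^c}=1$ pointwise. Also $\|Z_A\|_{L^2}^2\le\mathbb P(\mathbf W\in A)$.

### 4.2. Comparison of minima

Let $|y|_*$ be either $\|y\|_1/n$ or $\|y\|_2/\sqrt n$. Let $m\ge n$, and let $\mathcal W\subset\{\|w\|_2\le\sqrt p\}$ have at most $e^m$ elements. Put
$$F(x)=\min_{w\in\mathcal W}h_w(xw),$$
where each $h_w$ is $1$-Lipschitz for $|\cdot|_*$.

**Proposition 5.** *There is $C_1=C_1(\tau,M)$ with the following property. Let $k\ge C_1m$ and $\epsilon=16m/k$, and suppose that*
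$$\mathbb P\big(|(\mathbf W-\mathbf W')w|_*>\delta\big)\le e^{-8m}\qquad(w\in\mathcal W).\tag{3}$$
*Put $\Delta=\delta+C_1m/\sqrt{nk}$ and $\mathcal G=\{\max_{w\in\mathcal W}\|\mathbf Xw\|_1\le k\}$. Then, for every $t$,*
$$\mathbb P(F(\mathbf X)\ge t+\Delta,\ \mathcal G)\le\mathbb P(F(\mathbf W)\ge t)+12e^{-3m},$$
$$\mathbb P(F(\mathbf X)\le t-\Delta,\ \mathcal G)\le\mathbb P(F(\mathbf W)\le t)+12e^{-3m}.$$

The main step shows that $Z_A(\mathbf X)$ is negligible whenever a single vector $\mathbf Xw$ witnesses that $\mathbf X$ is far from $A$.

**Lemma 6.** *In the setting of Proposition 5, let $D$ be the largest even integer at most $k/3$. Let $w\in\mathcal W$, and let $A$ and $\mathcal Y\subset\{\|y\|_1\le k\}$ be Borel sets with $|xw-y|_*>\Delta$ for all $x\in A$ and $y\in\mathcal Y$. Then*
$$\mathbb E\big[Z_A(\mathbf X)^21\{\mathbf Xw\in\mathcal Y\}\big]\le32e^{-8m}.$$

*Proof of Proposition 5.* In each case let $\mathcal B$ be the event on the left, and intersect the sets $\mathcal Y$ below with $\{\|y\|_1\le k\}$.

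For the first inequality, partition $A=\{F<t\}$ into sets $A_w\subset\{x:h_w(xw)<t\}$. On $\mathcal B$, we have $h_w(\mathbf Xw)\ge t+\Delta$ for *every* $w$. Apply Lemma 6 to $A_w$ and $\mathcal Y=\{h_w\ge t+\Delta\}$. Since $Z_A=\sum_wZ_{A_w}$, the triangle inequality gives
$$\|1_{\mathcal B}Z_A(\mathbf X)\|_{L^2}\le6e^{-3m}.$$

For the second, take $A=\{F>t\}$. On $\mathcal B$, we have $h_w(\mathbf Xw)\le t-\Delta$ for *some* $w$. Applying Lemma 6 to $A$ and $\mathcal Y=\{h_w\le t-\Delta\}$, and summing over $w$, gives the same bound.

In both cases, $1=Z_A+Z_{A^c}$ and (2) yield
$$\mathbb P(\mathcal B)^{1/2}\le6e^{-3m}+\mathbb P(\mathbf W\notin A)^{1/2}.$$
Finally, $a^2-b^2\le2(a-b)$ for $0\le b\le a\le1$. ∎

Lemma 6 uses band-limited mollification, as in [7], and the next two lemmas. Lemma 7(a) is Bourgain's projection bound [4], and part (b) is in the spirit of [13]. Lemma 8 is a pointwise form of the estimate for products of small total variance in [9]. We include the proofs.

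**Lemma 7.** *Let $f$ be real with $|f|\le1$.*

*(a) $\|f^{\le D}\|_{L^4}\le9^D$.*

*(b) For real $P\in\mathcal P_D$ and $l\ge0$, $\ \|Pf^{=l}\|_{L^2}\le5^D(l+D+1)^D\|P\|_{L^2}$.*

**Lemma 8.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $D\ge2$ be even, and let $\zeta$ be a real linear function with $\operatorname{Var}\zeta(\mathbf W)\le c_0D$. Then there are $P,Q\in\mathcal P_D$ with $|e^{\mathrm i\zeta}-P|\le Q$ pointwise and $\|Q\|_{L^2}\le e^{-7D}$.*

### 4.3. Convex separable problems

Convexity lets us average the primal and dual minimizers over the resampling, which makes them nearly of bounded degree. Separability then reduces Theorem 3 to the following lemma. For Gaussian or sign variables, statements of this kind go back to Kane [12]. Here the cell laws are arbitrary.

**Lemma 9.** *Fix $D$ and let $k\to\infty$. Let $U=n^{-1}\sum_a\psi_a(P_a)$ be a finite sum, where the $\psi_a$ are $1$-Lipschitz, the $P_a\in\mathcal P_D$ are real, and $n^{-1}\sum_a\|P_a\|_{L^2}=O(1)$. Then*
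$$\mathbb E\psi(U(\mathbf X))-\mathbb E\psi(U(\mathbf W))\to0$$
*uniformly over $1$-Lipschitz functions $\psi$.*

### 4.4. Counterexamples

We multiply cells of a Gaussian matrix $\mathbf U$ by signs which, given $\mathbf U$, are unbiased and $k$-wise independent. Any $k$ cells then keep their Gaussian law. We obtain exact independence through the correction principle of O'Donnell and Zhao [21], in the form below. Here norms and degrees refer to uniform signs.

**Lemma 10.** *For each $f:\{\pm1\}^N\to\mathbb R$ there is a function $\gamma$, depending measurably on $f$, with $\gamma^{\le k}=f^{\le k}$ and $\|\gamma\|_{L^\infty}\le3^k\|f^{\le k}\|_{L^2}$.*

## 5. Application

### 5.1. Robust estimators

**Corollary 11.** *In the setting of Theorem 3, let every $r_j$ be $\lambda$-strongly convex for a fixed $\lambda>0$. Put $A(w)=n^{-1}\sum_j\varphi_j(w_j)$, where $|\varphi_j'|,|\varphi_j''|\le1$ on $[-1,1]$. Then $\mathbb E|A(\hat w_{\mathbf X})-\mathbb EA(\hat w_{\mathbf G})|\to0$.*

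This covers the squared error of box-constrained Huber and least absolute deviation estimators with a ridge or elastic net penalty, for any deterministic signal with bounded coordinates.

### 5.2. Least squares

For $d=1$ and bounded entries, the squared loss and the full Euclidean ball can also be treated.

**Theorem 12.** *Let Assumption 1 hold. Let the entries of $\mathbf X$ be centered, $k$-wise independent and bounded by $M/\sqrt n$. Let $\mathbf W$ have independent entries with the same laws. Put*
$$\Psi(x)=\inf_{w\in\mathcal S}\big\{n^{-1}\|xw-\xi\|_2^2+R(w)\big\},$$
*where $\emptyset\ne\mathcal S\subset\{\|w\|_2\le\sqrt p\}$, $\|\xi\|_2\le M\sqrt n$, and $R$ is bounded below. If $k/n\to\infty$, the Lévy distance between the laws of $\Psi(\mathbf X)$ and $\Psi(\mathbf W)$ tends to zero.*

This includes best subset selection within the ball.

A sign matrix with $k$-wise independent entries can be generated from $O(k\log n)$ random bits [1]. Hence $O(n\log^2n)$ bits give a design to which Theorems 1 and 12 apply, and $O(\log^2n)$ bits suffice for Theorem 3.

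## 6. Conclusion

Universality over arbitrary subsets of the cube requires, and follows from, independence of $k\gg n$ cells at a time. Convexity and separability together reduce the requirement to at most logarithmic order. We do not know whether the logarithms in Theorems 1 and 3 are necessary. We have not treated the squared loss with growing blocks, or removed the box constraint from Theorem 3.

## Appendix A. Proof of main results

### A.1. Proof of Theorem 1

Assumption 2 gives
$$|\Phi(x)-\Phi(x')|\le n^{-1}\|x-x'\|_{\infty\to1}\le n^{-1}\sum_\nu\|x_\nu-x'_\nu\|_1.\tag{4}$$

*Step 1: truncation.* Since $\sum_B|B|^3\le pd^2$,
$$\sum_\nu\mathbb E\|X_\nu\|_1^3+\sum_\nu\mathbb E\|G_\nu\|_1^3\le Cn\sigma_n\le Cn\eta^3.\tag{5}$$
Let $\bar X_\nu$ be $X_\nu1\{\|X_\nu\|_1\le\eta\}$ minus its mean, and define $\bar{\mathbf W}$ in the same way. The cells $\bar X_\nu$ are $k$-wise independent, satisfy $\|\bar X_\nu\|_1\le2\eta$, and have covariances at most $MI/n$. By (5),
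$$\sum_\nu\mathbb E\|X_\nu-\bar X_\nu\|_1\le Cn\eta.\tag{6}$$

For sign vectors $u,w$, both $u^\top\bar{\mathbf W}w$ and $u^\top(\bar{\mathbf W}-\bar{\mathbf W}')w$ are sums of independent centered terms bounded by $4\eta$. Their variances are at most $Mp$ and $2\epsilon Mp$. Bernstein's inequality and a union bound give, for $t\ge n$,
$$\mathbb P(\|\bar{\mathbf W}\|_{\infty\to1}>Ct)\le e^{-t},\qquad\mathbb P\big(\|\bar{\mathbf W}-\bar{\mathbf W}'\|_{\infty\to1}>C(\sqrt{\epsilon nt}+\eta t)\big)\le e^{-t}.\tag{7}$$
For the even $q\in\{n,n+1\}$, (2) and (7) give
$$\mathbb E\|\bar{\mathbf X}\|_{\infty\to1}^q\le\sum_{u,w}\mathbb E(u^\top\bar{\mathbf X}w)^q=\sum_{u,w}\mathbb E(u^\top\bar{\mathbf W}w)^q\le(Cn)^q.$$
Hence $\mathbb P(\|\bar{\mathbf X}\|_{\infty\to1}>k)\le e^{-n}$ when $\eta\le c$. With (6) we also get $\mathbb E\|\mathbf X\|_{\infty\to1}\le Cn$. The same expectation bound holds for $\mathbf G$ by a Gaussian union bound.

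*Step 2: discretization.* If $\mathcal S\subset\{-1,0,1\}^p$, take $\mathcal W=\mathcal S$, $F=\Phi$ and $m=Cn$.

Otherwise, round each coordinate towards zero onto $\eta\mathbb Z$, and let $\mathcal W$ be the image of $\mathcal S$. Replace $R$ at $v\in\mathcal W$ by its infimum over the points that round to $v$. Let $F$ be the resulting minimum over $\mathcal W$, and take $m=Cn\log(1/\eta)$.

In both cases $F$ satisfies (4), and $|F(x)-\Phi(x)|\le\eta\|x\|_{\infty\to1}/n$. Therefore
$$\mathbb E|\Phi(\mathbf X)-F(\bar{\mathbf X})|+\mathbb E|F(\mathbf W)-F(\bar{\mathbf W})|+\mathbb E|\Phi(\mathbf G)-F(\mathbf G)|\le C\eta.\tag{8}$$

*Step 3: limited independence.* Since $k\ge n/\eta^2$, we have $k\ge C_1m$ when $\eta\le c$. By (7), Proposition 5 applies to $\bar{\mathbf X}$, with $|y|_*=\|y\|_1/n$ and $\Delta\le C\eta m/n$.

On the product of the truncated supports, $F$ varies by at most $4\eta p$. Put $z=\mathbb EF(\bar{\mathbf W})$. Integrating the two tail bounds gives
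$$\mathbb E|F(\bar{\mathbf X})-z|\le\mathbb E|F(\bar{\mathbf W})-z|+2\Delta+C\eta pe^{-n}.$$
By the Efron–Stein inequality,
$$\operatorname{Var}F(\bar{\mathbf W})\le2n^{-2}\sum_\nu\mathbb E\|\bar W_\nu\|_1^2\le Cd/n\le C\eta^2.$$
Thus $\mathbb E|F(\bar{\mathbf X})-z|\le C\eta m/n$.

*Step 4: Lindeberg replacement.* Convolve each loss with the $N(0,\eta^2)$ density. This changes it by at most $\eta$, and makes its $a$-th derivative at most $C\eta^{1-a}$ for $a=1,2,3$. Let $\tilde H$ be the resulting discretized objective, and put
$$\tilde F(x)=-\frac\eta n\log\sum_{w\in\mathcal W}e^{-n\tilde H(w,x)/\eta}.$$
Then $|\tilde F-F|\le\eta+\eta m/n$.

In a direction $v$ supported on one cell, the $a$-th derivative of each exponent is at most $C(\|v\|_1/\eta)^a$ in absolute value. The third derivative of $\tilde F$ is therefore at most $C\|v\|_1^3/(n\eta^2)$. Replace the cells of $\mathbf W$ by those of $\mathbf G$ one at a time. The Taylor terms through order two cancel in expectation, so (5) gives $|\mathbb E\tilde F(\mathbf W)-\mathbb E\tilde F(\mathbf G)|\le C\eta$.

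Together with (8) and Step 3, this gives $\mathcal E\le C\eta m/n$. ∎

### A.2. Proof of Theorem 2(a)

We plant a periodic pattern along a hidden direction, as in continuous LWE [6], and then make it exactly invisible to any $k$ cells.

Put $\alpha=\min(\tau/4,1/200)$. Since $d\le cn$, there is a union of blocks $I$ of size $q\in[\alpha n/2,\alpha n]$. Its complement $J$ has size at least $\tau n/2$. Set
$$k_0=\frac{q^2}{400n},\qquad r=\lceil k/k_0\rceil,\qquad\omega^2=C_2r,$$
where $C_2=C_2(\tau)$ is large. Then $\omega\asymp\sqrt{k/n}$, and $\omega^2d/n\le1$ if $c$ is small.

Take $\mathcal S=\{\pm1\}^I\times\{1\}^J$ and $\ell_i(t)=(1-\cos\omega t)/\omega$. Then
$$\Phi=\frac{1-\Gamma}{\omega},\qquad\Gamma(x)=\max_{w\in\mathcal S}\frac1n\sum_i\cos(\omega x_i^\top w).$$
Hoeffding's lemma gives $\mathbb E\Gamma(\mathbf G)\le e^{-\tau\omega^2/2}+\sqrt{2\alpha\log2}\le1/10$. It remains to construct $\mathbf X$ with $\mathbb E\Gamma(\mathbf X)\ge1/5$.

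*Step 1: one sign per row.* Let $\mathbf U$ have independent $N(0,1/n)$ entries. Independently, draw $v$ uniformly from $\{\pm1\}^I$, and put $a_i=\omega\sum_{j\in I}U_{ij}v_j$.

There is $\chi:\mathbb R\to[-1,1]$ with $\sup|\chi-\cos|\le1/100$ and $\mathbb E[\chi(a_i)a_i^l]=0$ for $0\le l\le7$. Indeed, for a standard normal $N$, the eight numbers $\mathbb E[\cos(tN)N^l]$ tend to zero as $t\to\infty$. Subtract the corresponding combination of fixed bounded functions biorthogonal to $1,N,\dots,N^7$, and renormalize.

Given $(\mathbf U,v)$, draw independent signs $z_i$ with means $\chi(a_i)$. For $V\subset[n]$, write $z^V=\prod_{i\in V}z_i$ and $\phi_V=\mathbb E[z^V\mid\mathbf U]$. Let $v'$ be an independent copy of $v$ and put $\rho=v^\top v'/q$. The Hermite expansion of $\chi$ starts at degree eight or later. Hence, for $|V|=s$,
$$\mathbb E\phi_V^2\le\mathbb E\rho^{8s}\le(8s/q)^{4s}.$$
So $A=\sum_{1\le|V|\le k_0}|\phi_V|$ satisfies
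$$\mathbb EA\le\sum_{1\le s\le k_0}(64ens/q^2)^s=O(1/n),$$
because each base is at most $1/2$.

Put $\tilde z=z$ with probability $1/(1+A)$. Otherwise, draw $\tilde z$ from the density $1-A^{-1}\sum_{1\le|V|\le k_0}\phi_Vz^V$ relative to uniform signs. This correction is as in [2]. It gives
$$\mathbb E[\tilde z^V\mid\mathbf U]=0\qquad\text{for }1\le|V|\le k_0.\tag{9}$$

*Step 2: one sign per cell.* For blocks $B\subset J$, put $b_{iB}=\omega\sum_{j\in B}U_{ij}$. Regard $y_i=\sum_B\varsigma_{iB}b_{iB}$ as a function of signs $\varsigma_i=(\varsigma_{iB})_{B\subset J}$. The expansion $e^{\mathrm iy_i}=\prod_B(\cos b_{iB}+\mathrm i\varsigma_{iB}\sin b_{iB})$ shows that
$$\mathbb E\|(\cos y_i)^{\le r}\|_{L^2}^2\le2^r\prod_B\big(1-\tfrac12\mathbb E\sin^2b_{iB}\big)\le2^re^{-\tau\omega^2/10}.$$
Here we used $\mathbb E\sin^2b\ge0.4\operatorname{Var}b$, valid for a centered Gaussian of variance at most one.

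Apply Lemma 10 to $\cos y_i$ at degree $r$, obtaining $\gamma_i$. Put
$$h_i=\frac{\cos y_i-\gamma_i}{1+\|\gamma_i\|_{L^\infty}}.$$
Then $|h_i|\le1$ and $h_i^{\le r}=0$. For large $C_2$, also $\mathbb E\|h_i-\cos y_i\|_{L^\infty}\le2\mathbb E\|\gamma_i\|_{L^\infty}\le1/100$.

Given everything so far, draw the $\varsigma_i$ independently with densities $1+\tilde z_ih_i$. Obtain $\mathbf X$ from $\mathbf U$ by multiplying the cell $(i,B)$ by $\varsigma_{iB}$ for each $B\subset J$.

*Step 3: independence.* Consider a nonempty product of at most $k$ distinct signs $\varsigma_{iB}$. If some row contributes between $1$ and $r$ factors, its mean given $\mathbf U$ vanishes because $h_i^{\le r}=0$. Otherwise the set $V$ of contributing rows has size at most $k/r\le k_0$. The mean is then a function of $\mathbf U$ times $\mathbb E[\tilde z^V\mid\mathbf U]$, which vanishes by (9). So the signs are unbiased and $k$-wise independent given $\mathbf U$.

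*Step 4: the value.* At $w=(v,\mathbf 1)$ we have $\omega X_i^\top w=a_i+y_i$. Let $\mathbb E_0$ denote expectation when the $\varsigma_i$ are uniform and independent of everything else. Replacing $\tilde z_i$ by $z_i$, then by $\chi(a_i)$, then by $\cos a_i$, and replacing $h_i$ by $\cos y_i$, gives
$$\begin{aligned}\mathbb E\cos(a_i+y_i)&=\mathbb E_0[(1+\tilde z_ih_i)\cos(a_i+y_i)]\\&\ge\mathbb E_0[(1+\cos a_i\cos y_i)\cos(a_i+y_i)]-0.02-2\mathbb EA.\end{aligned}$$
Under $\mathbb E_0$, the variables $a_i$ and $y_i$ are independent centered Gaussians. The last expectation is therefore at least $\mathbb E_0\cos^2a_i\cdot\mathbb E_0\cos^2y_i\ge1/4$. Hence $\mathbb E\Gamma(\mathbf X)\ge1/5$ for large $n$. ∎

### A.3. Proof of Theorem 2(b)

We may take $k=\lceil Kn\rceil$. It suffices to find a finite $\mathcal S$ with $R(w)=\|w\|_2^2/(2n)$. Since the loss is linear, passing to the convex hull of $\mathcal S$ and the convex envelope of $R|_{\mathcal S}$ leaves $\Phi$ unchanged.

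For a matrix $x$, put $g=x^\top\mathbf 1$, and let $\Pi g$ be its projection onto the cube. Let $\Phi_0$ be the minimum of $H$ over the cube. Fix $\delta\le1/8$ with $1/\delta\in\mathbb N$. Let $v(x)$ be the rounding of $\Pi g$ to a nearest point of the grid $(\delta\mathbb Z\cap[-1,1])^p$. Completing the square gives
$$H(w,x)-\Phi_0(x)\ge\frac{\|w-\Pi g\|_2^2}{2n},\qquad H(v(x),x)-\Phi_0(x)\le\frac{\delta^2p}{8n}.\tag{10}$$

Include each grid point in $\mathcal S$ independently with probability $e^{-3p}$. By comparison of volumes, a ball of radius $\delta\sqrt p$ contains at most $e^{2p}$ grid points. So, for the Gaussian design,
$$\mathbb P\big(\operatorname{dist}(\Pi g,\mathcal S)\le\delta\sqrt p\big)\le e^{-p}.\tag{11}$$

Now multiply the cells of a Gaussian matrix $\mathbf U$ by signs $\varsigma$. Write $\mu$ for the uniform law of $\varsigma$. Let $\mathcal A$ be the set of sign arrays for which $|g_j|\le3/4$ for at least $p/2$ coordinates. Since $\mathbb P(|N(0,1)|\le3/4)>1/2$, we have $\mathbb E\mu(\mathcal A^c)\to0$. Partition $\mathcal A$ into sets $\mathcal A_v$ according to the value of $v(x)$. We claim that, for large $n$,
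$$\mathbb E\sum_v\mu(\mathcal A_v)^2\le4^p\delta^{p/2}.\tag{12}$$

If two independent sign arrays lie in the same $\mathcal A_v$, then $|g_j-g_j'|\le\delta$ on some set $J$ of at least $p/2$ coordinates. Within a block $B$, the arrays differ in at least $n/4$ rows, except with probability $e^{-n/8}$. Given such arrays, the differences $g_j-g'_j$, $j\in B$, are independent centered Gaussians of variance at least one. Since $d=o(n)$, each block meeting $J$ thus contributes a factor at most
$$\delta^{|B\cap J|}+e^{-n/8}\le2\delta^{|B\cap J|}.$$
Multiplying over blocks and summing over $J$ proves (12).

Define $f=1_{\mathcal A^c}+e^{3p}\sum_{v\in\mathcal S}1_{\mathcal A_v}$, whose mean over $\mathcal S$ is $1$. Bonami's inequality $\|P\|_{L^4}\le3^{k/2}\|P\|_{L^2}$, for polynomials of degree at most $k$ in uniform signs [20], implies $\|1_{\mathcal A_v}^{\le k}\|_{L^2}^2\le3^k\mu(\mathcal A_v)^{3/2}$.

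Apply Lemma 10 to $f-1$, obtaining $\gamma$, and put $a=\|\gamma\|_{L^\infty}$. Independence of the inclusions, Cauchy–Schwarz and (12) give
$$\mathbb Ea^2\le27^ke^{3p}\,\mathbb E\sum_v\mu(\mathcal A_v)^{3/2}\le27^k(2e^3\delta^{1/4})^p.$$
This tends to zero for a small fixed $\delta=\delta(K,\tau)$.

Define $\mathbf X$ by drawing the signs from the density $(f-\gamma+a)/(1+a)$. This function is nonnegative, and its part of degree at most $k$ equals $1$. The signs are therefore unbiased and $k$-wise independent given $(\mathbf U,\mathcal S)$. Moreover,
$$\mathbb P(v(\mathbf X)\notin\mathcal S)\le\mathbb E\mu(\mathcal A^c)+2\mathbb Ea\to0.$$
Fix a realization of $\mathcal S$ for which both this probability and the one in (11) are $o(1)$.

Since $k\ge n$, each $g_j$ is standard normal under $\mathbf X$. Hence $\mathbb E\Phi_0(\mathbf X)=\mathbb E\Phi_0(\mathbf G)$. Also $0\le\Phi-\Phi_0\le(p+2\|g\|_1)/n$, which has a bounded second moment. By (10),
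$$\mathbb E\Phi(\mathbf G)-\mathbb E\Phi(\mathbf X)\ge\frac{3\delta^2p}{8n}-o(1).\qquad∎$$

### A.4. Proof of Theorem 3

*Step 1: truncation and operator norm.* Truncate as in A.1 with $\eta=\sigma_n^{1/3}$, but also require $\|X_\nu\|_2\le n^{-1/16}$ inside the indicator. The additional error in (6) is at most
$$2n^{1/8}\sum_\nu\mathbb E\big[\|X_\nu\|_1\|X_\nu\|_2^2\big]\le Cdn^{5/8}=o(n).$$
From now on $\mathbf X,\mathbf W$ denote the truncated matrices. The bounds (7) still hold.

We use the following consequence of the matrix concentration inequality of Brailovskaya and van Handel [5]. Let $Y$ be a sum of independent centered matrices, with dimensions at most $N\ge3$ and operator norms at most $b$. Put $s^2=\max(\|\mathbb EYY^\top\|_{\rm op},\|\mathbb EY^\top Y\|_{\rm op})$. Let $v^2$ be the operator norm of the covariance matrix of the entries of $Y$. Then, with an absolute constant $C$,
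$$\mathbb P\big(\|Y\|_{\rm op}>C\{s+(v+b)t^2\}\big)\le CNe^{-t}\qquad(t\ge\log N).$$

For $\mathbf W$ we have $s\le C$, $v^2\le M/n$ and $b=2n^{-1/16}$. So $\mathbb E\|\mathbf W\|_{\rm op}^q\le C^q$ for $q\le\log n$. Let $q$ be the largest even integer at most $\min(k,\log n)$. By (2),
$$\mathbb E\|\mathbf X\|_{\rm op}^q\le\mathbb E\operatorname{tr}(\mathbf X^\top\mathbf X)^{q/2}=\mathbb E\operatorname{tr}(\mathbf W^\top\mathbf W)^{q/2}\le pC^q.$$
Since $q\asymp\log n$, both operator norms have bounded fourth moments. The rest of the proof uses only $k\to\infty$.

*Step 2: duality.* Replace each $\ell_i$ outside $[-K,K]$ by tangent lines at $\pm K$. This changes $\Phi(x)$ by at most $C\|x\|_{\rm op}^2/K$. By Step 1 and $\mathbb E\|\mathbf G\|_{\rm op}^2\le C$, it suffices to treat the modified losses for each fixed $K$. Constants may now depend on $K$ and on $\liminf k/\log n$.

The convex conjugate $\ell_i^*$ is finite exactly on a closed interval $J_i\subset[-1,1]$, where it is $K$-Lipschitz. The function $r_j^*(s)=\max_{|t|\le1}\{st-r_j(t)\}$ is convex and $1$-Lipschitz. The minimax theorem gives
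$$-\Phi(x)=\min_{u\in\prod_iJ_i}\frac1n\Big\{\sum_jr_j^*\big(-(x^\top u)_j\big)+\sum_i\ell_i^*(u_i)\Big\}.\tag{13}$$

Put $z=\mathbb E\Phi(\mathbf G)$. Theorem 1, applied to the untruncated independent design, and Step 1 give $\mathbb E|\Phi(\mathbf W)-z|\to0$.

*Step 3: one-sided bound.* Let $\hat w(x)$ be the minimizer of least norm. Fix $\epsilon\in(0,1)$ and put $\bar w=T\hat w$, which lies in the box. By convexity,
$$H(\bar w(\mathbf W),\mathbf W)\le\mathbb E\big[\Phi(\mathbf W')+n^{-1}\|\mathbf W-\mathbf W'\|_{\infty\to1}\ \big|\ \mathbf W\big].$$
With (7), this yields $\mathbb E(H(\bar w(\mathbf W),\mathbf W)-z)_+\le C\sqrt\epsilon+o(1)$.

Choose $D$ with $(1-\epsilon)^{2D}\le\epsilon$, and put $P=\bar w^{\le D}$ coordinatewise. Then $\mathbb E\|(P-\bar w)(\mathbf W)\|_2^2\le\epsilon p$. With $\Pi$ the projection onto the box, define
$$U(x)=\frac1n\sum_i\ell_i\big((xP(x))_i\big)+R(\Pi P(x)).$$
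The Lipschitz bounds and Step 1 give $\mathbb E(U(\mathbf W)-z)_+\le C\sqrt\epsilon+o(1)$.

The coordinates of $xP(x)$ lie in $\mathcal P_{D+1}$. By Step 1 and Lemma 7(a), $\mathbb E\|\mathbf WP(\mathbf W)\|_2^2=O(n)$. Lemma 9 therefore gives
$$\mathbb E(U(\mathbf X)-z)_+\le C\sqrt\epsilon+o(1).$$

For a closed interval $J\subset[-1,1]$, the function $t^2-\operatorname{dist}(t,J)^2$ is $2$-Lipschitz. Apply Lemma 9 to this function, and (2) to $P_j^2$. This gives
$$\mathbb E\|(P-\Pi P)(\mathbf X)\|_2^2=\mathbb E\|(P-\Pi P)(\mathbf W)\|_2^2+o(n)\le\epsilon p+o(n).$$
Since $\Pi P$ is feasible,
$$\Phi(\mathbf X)\le U(\mathbf X)+n^{-1/2}\|\mathbf X\|_{\rm op}\|(P-\Pi P)(\mathbf X)\|_2.$$
Thus $\limsup\mathbb E(\Phi(\mathbf X)-z)_+\le C\sqrt\epsilon$ for every $\epsilon$.

Step 3 used only convexity, separability, the Lipschitz bounds, a box made of subintervals of $[-1,1]$, and matrix norms invariant under transposition. It therefore applies to (13) as well, and gives $\mathbb E(z-\Phi(\mathbf X))_+\to0$. ∎

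## Appendix B. Proof of lemmas

### B.1. Proof of Lemma 6

For large $C_1$ we have $D\ge k/4\ge8m$. Put
$$\Omega=(c_0\tau D/M)^{1/2},\qquad s=\frac{\Omega}{10\sqrt m},\qquad r=\frac{25m}{\Omega}.$$
Enlarging $C_1$, we may assume that $\Delta\ge\delta+2r/\sqrt n$ and $r\sqrt n\le k$.

*A band-limited cutoff.* Let $g_0$ be the square root of the $N(0,s^2I_n)$ density, and let $g=g_01\{\|\cdot\|_2\le\Omega/2\}$. With the unitary Fourier transform, $\kappa=|\hat g|^2/\int g^2$ is a probability density. Its Fourier transform is supported in the ball of radius $\Omega$.

The function $|\hat g_0|^2$ is the $N(0,I_n/(4s^2))$ density, and $\mathbb P(\|N(0,I_n)\|_2>5\sqrt m)\le e^{-8m}$. Plancherel's identity therefore gives
$$\int_{\|y\|_2\ge r}\kappa\le\frac{(2e^{-4m})^2}{1-e^{-8m}}\le5e^{-8m}.$$

Let $\mathcal Y^+$ be the open Euclidean $r$-neighborhood of $\mathcal Y$, and put $\phi=1_{\mathcal Y^+}*\kappa$. Then $0\le\phi\le1$, and $\phi\ge1/2$ on $\mathcal Y$. At Euclidean distance at least $2r$ from $\mathcal Y$, we have $\phi\le5e^{-8m}$.

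Since $\mathcal Y^+\subset\{\|y\|_1\le2k\}$, Fourier inversion gives
$$\phi(y)=\int_{\|\theta\|_2\le\Omega}e^{\mathrm i\theta^\top y}\beta(\theta)\,d\theta,\qquad\int|\beta|\le\Big(\frac{4ek}n\Big)^n\Big(\frac{2\pi ek}n\Big)^{n/2}\le e^D.$$
The two factors bound the volumes of $\mathcal Y^+$ and of the frequency ball. The last inequality holds for large $C_1$.

*Transfer to $\mathbf W$.* For $\|\theta\|_2\le\Omega$, Lemma 8 applies to $\zeta(x)=\theta^\top xw$. Both $Z_A^2P$ and $Z_A^2Q$ belong to $\mathcal P_k$. By (2) and Lemma 7(a), the expectations of $Z_A^2e^{\mathrm i\zeta}$ under $\mathbf X$ and $\mathbf W$ differ by at most
$$2\,\mathbb E[(Z_A^2Q)(\mathbf W)]\le2\cdot81^De^{-7D}\le2e^{-2D}.$$
Integrating against $\beta$ gives
$$\mathbb E[Z_A(\mathbf X)^2\phi(\mathbf Xw)]\le\mathbb E[Z_A(\mathbf W)^2\phi(\mathbf Ww)]+2e^{-8m}.$$

*The bound under $\mathbf W$.* We have $\|Z_A-T1_A\|_{L^2}\le(1-\epsilon)^D\le e^{-4m}$ and $(T1_A)^2\le T1_A$. Hence
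$$\mathbb E[Z_A(\mathbf W)^2\phi(\mathbf Ww)]\le2e^{-8m}+2\,\mathbb E[1_A(\mathbf W')\phi(\mathbf Ww)].$$
If $\mathbf W'\in A$ and $|(\mathbf W-\mathbf W')w|_*\le\delta$, then $\mathbf Ww$ is at Euclidean distance at least $2r$ from $\mathcal Y$. By (3), the last expectation is thus at most $6e^{-8m}$.

Altogether $\mathbb E[Z_A(\mathbf X)^2\phi(\mathbf Xw)]\le16e^{-8m}$. The lemma follows from $1_{\mathcal Y}\le2\phi$. ∎

### B.2. Proof of Lemma 7

(a) For complex $a,y$ and $t=\operatorname{Re}(\bar ay)$,
$$|a+y|^4-|a|^4-4|a|^2t=2|a|^2|y|^2+(2t+|y|^2)^2.$$
The right side lies between $1/5$ and $10$ times $|a|^2|y|^2+|y|^4$. Consequently $\mathbb E|a+zY|^4\le\mathbb E|a+Y|^4$ for centered $Y$ and complex $|z|\le1/8$.

Applying this one cell at a time gives $\|T_zf\|_{L^4}\le1$. Cauchy's formula then gives $\|f^{=l}\|_{L^4}\le8^l$, and $\sum_{l\le D}8^l\le9^D$.

(b) Put $g=f^{=l}$ and $N=(l+D+1)^D$. The function $g$ is the average of $z^{-l}T_zf$ over $|z|=1$. For such $z$, each factor of $T_z$ has norm at most $3$ in the supremum norm and is an isometry of $L^2$. So, after fixing the cells in a set $I$,
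$$\|g(x_I,\cdot)\|_{L^2}\le3^{|I|}.\tag{14}$$
Counting subsets of the index set of each Hoeffding component gives
$$\sum_{|I|\le D}\|L_I\varphi\|_{L^2}^2\le N\|\varphi\|_{L^2}^2\qquad(\varphi\in\mathcal P_{l+D}).\tag{15}$$

Apply $\mathrm{Id}=\sum_{I\subset J}L_I\mathbb E_{J\setminus I}$ to $P_Jg$, and use $\mathbb E_\nu P_J=0$ for $\nu\in J$. This gives
$$Pg=\sum_{|I|\le D}L_Ih_I,\qquad h_I=\sum_K\mathbb E_K(P_{I\cup K}L_Kg),$$
where $K$ runs over the sets disjoint from $I$ with $|I\cup K|\le D$. Pairing with $Pg$ and using (15) yields $\|Pg\|_{L^2}^2\le N\sum_I\|h_I\|_{L^2}^2$.

By Cauchy–Schwarz,
$$h_I^2\le\Big(\sum_K\mathbb E_KP_{I\cup K}^2\Big)\Big(\sum_K\mathbb E_K(L_Kg)^2\Big).$$
The first factor depends only on $x_I$. Given $x_I$, the second has mean at most $N9^D$, by (14) and (15). Summing over $I$ gives $\|Pg\|_{L^2}^2\le N^218^D\|P\|_{L^2}^2$. ∎

### B.3. Proof of Lemma 8

Write $\zeta=\sum_\nu\zeta_\nu$ as a sum over cells. Put $\mu_\nu=\mathbb Ee^{\mathrm i\zeta_\nu}$ and $a_\nu=e^{\mathrm i\zeta_\nu}-\mu_\nu$. Then $|a_\nu|\le2$ and $\sum_\nu\mathbb E|a_\nu|^2\le c_0D$. Define
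$$\prod_\nu(\mu_\nu+za_\nu)=\sum_lz^lF_l,\qquad S_1=\Big|\sum_\nu\bar\mu_\nu a_\nu\Big|,\qquad S_2=\sum_\nu|a_\nu|^2,\qquad\Lambda^2=\frac{S_1^2}{D^2}+\frac{S_2}D.$$
Take $P=\sum_{l<D}F_l$ and $Q=3(9\Lambda)^D$. Both belong to $\mathcal P_D$.

Apply $1+t\le e^t$ to each $|\mu_\nu+za_\nu|^2$. This bounds the modulus of the product by $\exp(|z|S_1+|z|^2S_2/2)$. If $\Lambda=0$, then $P=e^{\mathrm i\zeta}$. Otherwise, Cauchy's estimate on $|z|=1/\Lambda$ gives $|F_l|\le e^{3D/2}\Lambda^l$.

If $\Lambda\le1/2$, sum this bound over $l\ge D$. If $\Lambda>1/2$, use $|e^{\mathrm i\zeta}-P|\le1+\sum_{l<D}|F_l|$. In both cases,
$$|e^{\mathrm i\zeta}-P|\le3e^{3D/2}(2\Lambda)^D\le Q.$$

Let $\lambda\ge1$ and $c_0=e^{-4\lambda}$. Let $Y$ be the real or imaginary part of $\sum_\nu\bar\mu_\nu a_\nu$. We use the inequalities $e^{\lambda t}\le1+e^{4\lambda}t$ on $[0,4]$ and $e^{\lambda t}\le1+\lambda t+e^{2\lambda}t^2$ on $[-2,2]$. By independence they give
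$$\mathbb Ee^{\lambda S_2}\le e^D,\qquad\mathbb Ee^{\lambda|Y|}\le2e^D.$$
Since $t^q\le(q/(e\lambda))^qe^{\lambda t}$ for $t\ge0$, we get $\|S_2\|_{L^D}\le D/\lambda$ and $\|Y\|_{L^{2D}}\le2D/\lambda$. Thus $\|\Lambda^2\|_{L^D}\le9/\lambda$, and
$$\|Q\|_{L^2}\le3(27/\sqrt\lambda)^D\le e^{-7D}$$
for a large absolute $\lambda$. ∎

### B.4. Proof of Lemma 9

We first prove the following claim. For each $D$ and $\gamma>0$ there is $D'$ with this property. If $P\in\mathcal P_D$ is real and $\psi$ is $1$-Lipschitz with $\psi(0)=0$, then some $P'\in\mathcal P_{D'}$ satisfies
$$\|P'\|_{L^2}\le\|P\|_{L^2},\qquad\mathbb E|\psi(P)-P'|\le\gamma\|P\|_{L^2}.$$
The second bound holds under both $\mathbf X$ and $\mathbf W$, provided $k\ge2(D+D')$.

By scaling, assume $\|P\|_{L^2}=1$. For an integer $K$, split $[-K,K]$ into $2K^4$ intervals $I_b$ of length $K^{-3}$. Let $t_b$ be the endpoint of $I_b$ nearest zero. Put $A_b=\{P\in I_b\}$ and $A_*=\{|P|>K\}$. Define $Z_A$ using degree $D'$, and set
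$$P'=\sum_b\psi(t_b)Z_{A_b}.$$
Then $\|P'\|_{L^2}\le1$, because $|\sum_b\psi(t_b)1_{A_b}|\le|P|$. Since the functions $Z_{A_*}$ and $Z_{A_b}$ sum to one,
$$|\psi(P)-P'|\le|PZ_{A_*}|+\sum_b|(P-t_b)Z_{A_b}|.$$
By Cauchy–Schwarz and (2), under either law the expectation is at most
$$K^{-1}+\sum_b\|(P-t_b)Z_{A_b}\|_{L^2}.$$

Lemma 7(b) gives
$$\|(P-t_b)(Z_{A_b}-T1_{A_b})\|_{L^2}\le(1+K)5^D\sum_{l>D'}(1-\epsilon)^l(l+D+1)^D.$$
Jensen's inequality and $\mathbb E(P(\mathbf W)-P(\mathbf W'))^2\le2\epsilon D$ give
$$\|(P-t_b)T1_{A_b}\|_{L^2}\le\|(P(\mathbf W)-t_b)1_{A_b}(\mathbf W')\|_{L^2}\le K^{-3}\mathbb P(\mathbf W\in A_b)^{1/2}+\sqrt{2\epsilon D}.$$
The terms $K^{-3}\mathbb P(\mathbf W\in A_b)^{1/2}$ sum to at most $\sqrt2/K$. Choosing $K$ large, then $\epsilon$ small, then $D'$ large proves the claim.

For the lemma, absorb constants so that $\psi_a(0)=\psi(0)=0$. Applying the claim to each $\psi_a(P_a)$ gives a function $U'$ of bounded degree. It satisfies $\|U'\|_{L^2}=O(1)$, and $\mathbb E|U-U'|=O(\gamma)$ under both laws. Applying the claim to $\psi(U')$ gives $U''$ of bounded degree with $\mathbb E|\psi(U)-U''|=O(\gamma)$ under both laws. By (2), the two means of $U''$ agree for large $k$. ∎

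### B.5. Proof of Lemma 10

Bonami's and Hölder's inequalities give $\|P\|_{L^2}\le3^k\|P\|_{L^1}$ for polynomials of degree at most $k$. On this subspace of $L^1$, the functional $P\mapsto\mathbb E[fP]$ therefore has norm at most $3^k\|f^{\le k}\|_{L^2}$. A Hahn–Banach extension is represented by a function $\gamma$ with the required properties. The admissible $\gamma$ of least $L^2$ norm depends measurably on $f$. ∎

## Appendix C. Proof for applications

### C.1. Proof of Corollary 11

For $0\le s\le\lambda$, let $\Phi_s$ be the minimum of $H+sA$. Theorem 3 applies to each $\Phi_s$. Strong convexity gives $H(w,x)\ge\Phi_0(x)+\lambda\|w-\hat w\|_2^2/(2n)$. Also $|A(w)-A(\hat w)|\le\sqrt p\,\|w-\hat w\|_2/n$. Hence, for every design and $s>0$,
$$0\le A(\hat w)-\frac{\Phi_s-\Phi_0}s\le\frac{sp}{2\lambda n}.$$
Let $n\to\infty$ and then $s\to0$. ∎

### C.2. Proof of Theorem 12

Let $q\in\{n,n+1\}$ be even. For unit vectors $u,w$, Hoeffding's inequality and (2) give $\mathbb E(u^\top\mathbf Xw)^q\le C^q$. Summing over $1/4$-nets of the two spheres shows that $\|\mathbf X\|_{\rm op}\le C$ with probability at least $1-e^{-n}$. The same holds for $\mathbf W$.

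On these events, we may cap $n^{-1}\|y-\xi\|_2^2$ at a large constant without changing $\Psi$. The capped function is $C$-Lipschitz for $\|y\|_2/\sqrt n$.

Fix $\gamma>0$ and discretize as in A.1, using a $\gamma\sqrt p$-net of the ball. On the same events this changes $\Psi$ by at most $C\gamma$. We have $m=C_\gamma n$, so $\epsilon=16m/k\to0$.

Put $\lambda=\log(1/\epsilon)$. Considering $|t|\le\lambda/2$ and $|t|>\lambda/2$ separately gives
$$1+\epsilon(\cosh t-1)\le e^{2t^2/\lambda}.$$
The entries of $\mathbf W-\mathbf W'$ are independent, symmetric, bounded by $2M/\sqrt n$, and nonzero with probability at most $\epsilon$. So, for a unit vector $u$ and $\|w\|_2\le\sqrt p$, the variable $u^\top(\mathbf W-\mathbf W')w$ is sub-Gaussian with variance proxy $C/\lambda$.

A net over $u$ gives (3), for $|y|_*=\|y\|_2/\sqrt n$, with $\delta=C\sqrt{m/(n\lambda)}\to0$. Proposition 5 now bounds the Lévy distance by $C\gamma+o(1)$, and $\gamma$ is arbitrary. ∎
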